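\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}{\mathbf}
\newcommand{\A}{\vec{A}}
\newcommand{\Om}{\vec{\Omega}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\tl}{\mathrm{tail}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\bcg}{\mathsf{bcg}}
\newcommand{\pcg}{\mathsf{pcg}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\range}{\operatorname{range}}

\title{A short analysis of randomized block conjugate gradient\\
using a dilated Chebyshev polynomial}
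\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Chen, Huber, Lin, and Zaid for the block conjugate gradient method with a Gaussian-augmented starting block.
The proof writes down a good vector in the block Krylov subspace using one Chebyshev polynomial and a dilation of it, and involves neither a preconditioner nor a low-rank approximation.
It yields the original statement, constants included, together with an exponential rate six times larger, equal to the classical rate for exact deflation.
We also give self-contained proofs of their comparison with preconditioned conjugate gradient and of their bound for arbitrary block sizes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the family of linear systems
\begin{equation}\label{eqn:system}
\A_\mu\vec{x}=\vec{b},\qquad \A_\mu:=\A+\mu\vec{I},\qquad \mu\geq 0,
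\end{equation}
with $\A\in\R^{d\times d}$ symmetric positive definite, $d\geq2$, and $\vec{b}\neq\vec{0}$.
Chen, Huber, Lin, and Zaid \cite{CHLZ} proposed to solve \eqref{eqn:system} by running the block conjugate gradient method (block-CG) from the starting block $[\vec{b}~\Om]$, where $\Om$ is random.
They gave three guarantees for this method.\footnote{Theorem and section numbers from \cite{CHLZ} refer to the arXiv version bearing the journal title.}

\textit{Implicit preconditioning} \cite[Theorem 3.3]{CHLZ}.
Block-CG is at least as accurate as conjugate gradient with any preconditioner from a large class built out of $\Om$, once the cost of building the preconditioner is counted.

\textit{The main convergence theorem} \cite[Theorem 4.2]{CHLZ}.
If $\Om$ is Gaussian with at least $r+2$ columns, then after $O(\log d)$ iterations block-CG converges at a rate that does not depend on the $r$ largest eigenvalues of $\A$.

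\textit{Arbitrary block sizes} \cite[Theorem 4.3]{CHLZ}.
With $\ell$ Gaussian columns, the same happens after $r/\ell$ iterations, up to logarithmic factors and terms.

In \cite{CHLZ}, the convergence bounds are deduced from the first guarantee by constructing a Nystr\"om preconditioner, bounding its condition number by a low-rank approximation error, and importing bounds on that error from \cite{TW,CEMMR}.
We replace this chain by a single half-page argument, Theorem~\ref{thm:det}.
The main convergence theorem (Theorem~\ref{thm:main} below) then follows from Markov's inequality.
The other two guarantees are Theorems~\ref{thm:compare} and~\ref{thm:any}; neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Notation}

The eigenvalues of $\A$ are $\lambda_1\geq\cdots\geq\lambda_d>0$.
We fix an integer $0\leq r<d$ and put $\kappa_{r+1}(\mu):=(\lambda_{r+1}+\mu)/(\lambda_d+\mu)$.
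We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\vec{v}\|_{\A_\mu}:=(\vec{v}^\T\A_\mu\vec{v})^{1/2}$.
A Gaussian matrix has independent standard normal entries.
Logarithms are natural and arithmetic is exact.

The algorithms and the Gaussian distribution are invariant under orthogonal changes of basis, so we take $\A=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$.
Its leading $r\times r$ block is $\A_\tp$ and its trailing block is $\A_\tl$.
For any other matrix $\vec{W}$ with $d$ rows, $\vec{W}_\tp$ consists of the first $r$ rows and $\vec{W}_\tl$ of the rest.
When $r=0$, empty matrices have norm zero.

\subsection{Organization}

Section~\ref{sec:bg} defines the algorithms and recalls the Chebyshev estimate.
Section~\ref{sec:approach} contains the deterministic results and Section~\ref{sec:prob} the probabilistic ones.
Earlier work, including the origin of the ideas we borrow, is discussed in Section~\ref{sec:past}.

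\section{Background}
\label{sec:bg}

Everything in this section is classical; see \cite{Greenbaum,OLeary}.

\subsection{Block and preconditioned conjugate gradient}

Let $\K_t(\A,\vec{B}):=\range[\vec{B}~\A\vec{B}~\cdots~\A^{t-1}\vec{B}]$, with $\K_0:=\{\vec{0}\}$.
Replacing $\A$ by $\A_\mu$ does not change this space.
From now on $\vec{x}:=\A_\mu^{-1}\vec{b}$.

\begin{definition}
The block-CG iterate $\bcg_t(\mu)$ is the vector of $\K_t(\A,[\vec{b}~\Om])$ nearest to $\vec{x}$ in the $\A_\mu$-norm.
For a positive definite preconditioner $\vec{P}$, the preconditioned CG iterate $\pcg_t(\mu)$ is the vector of $\K_t(\vec{P}^{-1}\A_\mu,\vec{P}^{-1}\vec{b})$ nearest to $\vec{x}$ in the same norm.
\end{definition}

We study the relative error
\[
\err_t(\mu):=\frac{\|\vec{x}-\bcg_t(\mu)\|_{\A_\mu}}{\|\vec{x}\|_{\A_\mu}},
\]
which is at most $1$ because $\vec{0}$ lies in the search space.
If $f$ is a polynomial of degree at most $t$ with $f(-\mu)=1$, then $\lambda+\mu$ divides $1-f(\lambda)$, so $\vec{x}-f(\A)\vec{x}\in\K_t(\A,\vec{b})$.
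Consequently,
\begin{equation}\label{eqn:opt}
\|\vec{x}-\bcg_t(\mu)\|_{\A_\mu}\leq\|f(\A)\vec{x}-\vec{z}\|_{\A_\mu}
\qquad\text{for every }\vec{z}\in\K_t(\A,\Om).
\end{equation}

\subsection{Chebyshev polynomials}

We use the polynomial from the textbook analysis of conjugate gradient.

\begin{lemma}\label{thm:cheb}
Let $0<\alpha<\beta$, $\mu\geq0$, and $k:=(\beta+\mu)/(\alpha+\mu)$.
For each $n\geq1$ there is a polynomial $f$ of degree $n$, with all its roots in $[\alpha,\beta]$, such that $f(-\mu)=1$ and $|f|\leq2\exp(-2n/\sqrt{k})$ on $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
The Chebyshev polynomial $T_n$ has all its roots in $[-1,1]$, where $|T_n|\leq 1$.
Take $f(\lambda)=T_n\bigl(\frac{\alpha+\beta-2\lambda}{\beta-\alpha}\bigr)/T_n\bigl(\frac{k+1}{k-1}\bigr)$, and use
$2T_n\bigl(\frac{k+1}{k-1}\bigr)\geq\bigl(\frac{\sqrt{k}+1}{\sqrt{k}-1}\bigr)^n\geq\exp(2n/\sqrt{k})$.
\end{proof}

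\section{Our approach: a dilated Chebyshev polynomial}
\label{sec:approach}

In this section $\Om$ is an arbitrary fixed matrix with $d$ rows.

\subsection{Implicit preconditioning}

We first dispose of the comparison theorem, which is not needed later.
The idea, an inclusion of subspaces, is that of \cite{CHLZ}.
The proof becomes shorter if the Krylov subspaces of $\vec{b}$ and $\Om$ are not tracked separately.

\begin{theorem}[Theorem 3.3 in \cite{CHLZ}]\label{thm:compare}
Let $\vec{P}=(\vec{I}+\vec{X})^{-1}$ be a preconditioner with $\range(\vec{X})\subseteq\K_{s+1}(\A,\Om)$.
Then, for all $t\geq s$,
\[
\|\vec{x}-\bcg_t(\mu)\|_{\A_\mu}\leq\|\vec{x}-\pcg_{t-s}(\mu)\|_{\A_\mu}.
\]
\end{theorem}

\begin{proof}
For $j>s$, the space $V_j:=\K_j(\A,[\vec{b}~\Om])$ contains $\range(\vec{X})$, so $\vec{P}^{-1}V_j\subseteq V_j$.
Since $\vec{b}\in V_{s+1}$ and $\A_\mu V_j\subseteq V_{j+1}$, we get $(\vec{P}^{-1}\A_\mu)^k\vec{P}^{-1}\vec{b}\in V_{s+1+k}$ for all $k\geq0$.
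Hence $\pcg_{t-s}(\mu)$ lies in $V_t$, over which $\bcg_t(\mu)$ is optimal.
\end{proof}

\subsection{Implicit deflation}

The following theorem is the heart of the paper.
Its parameter $L$ measures how well a shallow Krylov subspace of $\Om$ sees the top $r$ eigenvectors.

\begin{theorem}\label{thm:det}
Let $m\geq1$ and $L>1$.
Suppose some $\vec{W}\in\R^{d\times r}$ with columns in $\K_m(\A,\Om)$ satisfies
\begin{equation}\label{eqn:W}
\vec{W}_\tp=\vec{I},\qquad \|\A_\tl\vec{W}_\tl\|\leq L\lambda_{r+1}.
\end{equation}
Then, for all $t\geq0$ and $\mu\geq0$,
\[
\err_t(\mu)\leq4\exp\left(-\frac{2\bigl(t-m-1-\frac12\log L\bigr)}{\sqrt{\kappa_{r+1}(\mu)}}\right).
\]
\end{theorem}

Here is the idea.
If $f$ is the Chebyshev polynomial for a slightly enlarged interval $[\lambda_d,c\lambda_{r+1}]$, then $f(\A)\vec{x}$ is small except on the eigenvalues above that interval.
We cancel those components with a vector $\vec{z}$ built from $f(c\A)\vec{W}$.
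The dilated polynomial $f(c\lambda)$ obeys the same bound as $f$ on the tail of the spectrum, but it is at least $c^{\deg f}$ times larger than $f$ wherever cancellation is needed.
This factor pays for $L$.

\begin{proof}
Put $n:=t-m-1$. Since $\err_t(\mu)\leq1$, we may assume $n\geq1$.
Let $c:=L^{1/n}$ and $\beta:=c\lambda_{r+1}$, and let $f$ be the degree-$n$ polynomial of Lemma~\ref{thm:cheb} for $[\lambda_d,\beta]$.
We have $(\beta+\mu)/(\lambda_d+\mu)\leq c\,\kappa_{r+1}(\mu)$ and $n/\sqrt{c}=n\exp(-\frac{\log L}{2n})\geq n-\frac12\log L$, so
\[
|f|\leq\varepsilon:=2\exp\left(-\frac{2\bigl(n-\frac12\log L\bigr)}{\sqrt{\kappa_{r+1}(\mu)}}\right)
\quad\text{on }[\lambda_d,\beta].
\]
The polynomial $g(\lambda):=(\lambda/\lambda_{r+1})f(c\lambda)$ satisfies
\begin{align}
|g(\lambda)|&\leq\varepsilon\lambda/\lambda_{r+1}&&\text{for }\lambda_d\leq\lambda\leq\lambda_{r+1},\label{eqn:small}\\
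|g(\lambda)|&\geq c^n|f(\lambda)|=L|f(\lambda)|>0&&\text{for }\lambda>\beta.\label{eqn:large}
\end{align}
Indeed, in the first case $c\lambda\in[\lambda_d,\beta]$, and in the second $c\lambda-\theta\geq c(\lambda-\theta)>0$ for each of the $n$ roots $\theta$ of $f$.

Write $\vec{x}=\vec{x}_++\vec{x}_-$, where $\vec{x}_+$ keeps the coordinates $i$ with $\lambda_i>\beta$; all of these have $i\leq r$.
Define $\vec{y}\in\R^r$ by $y_i:=x_if(\lambda_i)/g(\lambda_i)$ on those coordinates and $y_i:=0$ on the others.
Then $\vec{z}:=g(\A)\vec{W}\vec{y}$ lies in $\K_{m+n+1}(\A,\Om)=\K_t(\A,\Om)$, and since $\vec{W}_\tp=\vec{I}$,
\[
\vec{z}=f(\A)\vec{x}_++\vec{u},\qquad
\vec{u}:=\begin{bmatrix}\vec{0}\\ g(\A_\tl)\vec{W}_\tl\,\vec{y}\end{bmatrix}.
\]
By \eqref{eqn:small} and \eqref{eqn:W}, and then \eqref{eqn:large}, we have $\|\vec{u}\|\leq\varepsilon L\|\vec{y}\|\leq\varepsilon\|\vec{x}_+\|$.
As $\vec{u}$ is supported on eigenvalues at most $\lambda_{r+1}$ and $\vec{x}_+$ on larger ones, also $\|\vec{u}\|_{\A_\mu}\leq\varepsilon\|\vec{x}_+\|_{\A_\mu}$.
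Therefore
\[
\|f(\A)\vec{x}-\vec{z}\|_{\A_\mu}
=\|f(\A)\vec{x}_--\vec{u}\|_{\A_\mu}
\leq\varepsilon\|\vec{x}_-\|_{\A_\mu}+\varepsilon\|\vec{x}_+\|_{\A_\mu}
\leq2\varepsilon\|\vec{x}\|_{\A_\mu},
\]
and \eqref{eqn:opt} finishes the proof.
\end{proof}

\section{Probabilistic bounds}
\label{sec:prob}

It remains to find $\vec{W}$ when $\Om$ is Gaussian.
Condition \eqref{eqn:W} does not involve $\vec{b}$, $\mu$, or $t$, so one event serves for all of them.
Our first bound is the main convergence theorem.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, let $p\geq2$ and $q\geq\log(1/\delta)/\log(100)$ be integers, and let $\Om\in\R^{d\times(r+p)q}$ be Gaussian.
Suppose
\begin{equation}\label{eqn:s}
s\geq\min\left\{3+\frac{\log d}{2},\ \frac32+\frac14\log\left(4+\frac{4r}{p-1}\sum_{i>r}\frac{\lambda_i^2}{\lambda_{r+1}^2}\right)\right\}.
\end{equation}
Then, with probability at least $1-\delta$, for all $\mu\geq0$ and $t\geq0$,
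\begin{equation}\label{eqn:rate}
\err_t(\mu)
\leq\min\left\{1,\ 64\exp\left(-\frac{2(t-s)}{\sqrt{\kappa_{r+1}(\mu)}}\right)\right\}
\leq2\exp\left(-\frac{t-s}{3\sqrt{\kappa_{r+1}(\mu)}}\right).
\end{equation}
\end{theorem}

The rightmost bound is exactly that of \cite[Theorem 4.2]{CHLZ}.
The second inequality in \eqref{eqn:rate} is just $\min\{1,a^6\}\leq a$ for $a>0$, so only the first needs proof.
The rate $2/\sqrt{\kappa_{r+1}(\mu)}$ is the one that the classical bound gives when the top $r$ eigenvectors are deflated exactly.

Our second bound allows any number of columns.

\begin{theorem}\label{thm:any}
Let $\delta\in(0,1)$ and let $\Om\in\R^{d\times\ell}$ be Gaussian, $\ell\geq 1$.
Suppose $\Delta\in(0,1]$ satisfies $\lambda_i-\lambda_{i+1}\geq\Delta\lambda_1$ for $1\leq i<r$.
Then, for some
\[
s=O\left(\frac{r}{\ell}\log\frac1\Delta+\log\frac{d}{\delta}\right),
\]
with probability at least $1-\delta$ the bound \eqref{eqn:rate} holds for all $\mu\geq0$ and $t\geq0$.
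\end{theorem}

This contains \cite[Theorem 4.3]{CHLZ}, whose $\Delta$ is the minimum over a possibly larger set of gaps, and whose $\log(\Delta)$ is to be read as $\log(1/\Delta)$.

\subsection{Explicit bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M:=\frac{r}{p-1}\sum_{i>r}\lambda_i^2/\lambda_{r+1}^2$ and $L:=10\sqrt{1+M}$.
Since $4+4M\leq4+4r(d-r)\leq2d^2$, the minimum in \eqref{eqn:s} is its second term.
Hence
\begin{equation}\label{eqn:delay}
2+\tfrac12\log L=\tfrac32+\tfrac14\log(4+4M)+\tfrac12\log(5\mathrm{e})\leq s+\tfrac12\log(5\mathrm{e}).
\end{equation}

Split $\Om$ into $q$ independent blocks of $r+p$ columns, and let $\vec{G}$ be one of them.
Almost surely $\vec{G}_\tp$ has full row rank, and then $\vec{W}:=\vec{G}\vec{G}_\tp^\dagger$ has $\vec{W}_\tp=\vec{I}$.
The $i$th diagonal entry of $(\vec{G}_\tp\vec{G}_\tp^\T)^{-1}$ is the reciprocal of the squared distance from row $i$ of $\vec{G}_\tp$ to the span of the other rows.
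That squared distance is $\chi^2_{p+1}$-distributed, so its reciprocal has mean $1/(p-1)$.
Summing over $i$ gives $\EE\|\vec{G}_\tp^\dagger\|_\F^2=r/(p-1)$.
As $\vec{G}_\tl$ is Gaussian and independent of $\vec{G}_\tp$,
\begin{equation}\label{eqn:moment}
\EE\|\A_\tl\vec{W}_\tl\|_\F^2=\|\A_\tl\|_\F^2\,\EE\|\vec{G}_\tp^\dagger\|_\F^2=M\lambda_{r+1}^2.
\end{equation}
By Markov's inequality, \eqref{eqn:W} fails for this block with probability at most $M/L^2\leq1/100$.
It fails for all $q$ blocks with probability at most $100^{-q}\leq\delta$.
If it holds for some block, then Theorem~\ref{thm:det} with $m=1$, together with \eqref{eqn:delay} and $\kappa_{r+1}(\mu)\geq1$, gives
\[
\err_t(\mu)\leq20\mathrm{e}\,\exp\left(-\frac{2(t-s)}{\sqrt{\kappa_{r+1}(\mu)}}\right).
\]
Finally, $20\mathrm{e}<64$.
\end{proof}

\subsection{Arbitrary block size}

For small $\ell$ we build $\vec{W}$ from a block Krylov matrix with at least $2r$ columns.
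The following lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{thm:krylov}
In the setting of Theorem~\ref{thm:any}, suppose $\lambda_1=1$, $r\geq1$, and $\ell\leq d$.
Put
\[
m:=\lceil2r/\ell\rceil,\qquad N:=(4d/\delta)(2/\Delta)^{m-1},\qquad \vec{G}:=[\Om~\A\Om~\cdots~\A^{m-1}\Om].
\]
Then, with probability at least $1-\delta$, we have $\|\vec{G}\|\leq N^2$ and $\|\vec{G}_\tp^\T\vec{v}\|\geq N^{-21}$ for all unit vectors $\vec{v}\in\R^r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
If $\ell>d$, then almost surely $\err_t(\mu)=0$ for $t\geq1$.
If $r=0$, apply Theorem~\ref{thm:det} with $\vec{W}$ empty, $m=1$, and $L=2$.
Otherwise, rescale so that $\lambda_1=1$, which does not affect the hypothesis of Theorem~\ref{thm:det}.
On the event of Lemma~\ref{thm:krylov}, the matrix $\vec{W}:=\vec{G}\vec{G}_\tp^\dagger$ satisfies \eqref{eqn:W} with $L=N^{23}$.
Theorem~\ref{thm:det} then gives \eqref{eqn:rate} with
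\[
s=m+1+\tfrac{23}{2}\log N=O\left(\frac{r}{\ell}\log\frac2\Delta+\log\frac d\delta\right),
\]
because $m-1<2r/\ell$.
We may replace $2/\Delta$ by $1/\Delta$ here: if $r\geq3$ then $\Delta\leq1/2$, and if $r\leq2$ the difference is $O(1)$.
\end{proof}

\section{Discussion and comparison with past work}
\label{sec:past}

The closest work is \cite{CHLZ}, which contains the only earlier proofs we know of the three guarantees.
Its proof of the main convergence theorem has five ingredients: the comparison theorem; a condition number bound for Nystr\"om preconditioners, extending \cite[Proposition 5.3]{FTU}; the analysis of block Krylov Nystr\"om approximation in \cite[Theorem 9.1]{TW}; the Chebyshev estimate; and Markov's inequality repeated over $q$ blocks.
We keep the last two, with the repetition taken from \cite{CHLZ}.
The first three are replaced by Theorem~\ref{thm:det} and the identity \eqref{eqn:moment}.
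For the comparison theorem we claim only a tidier form of the original argument.

Using the extra columns of a starting block to cancel chosen eigencomponents is O'Leary's idea \cite[\S4]{OLeary}; see also Saad \cite{Saad} for eigenvalue problems.
O'Leary's bound removes the smallest eigenvalues and has a prefactor depending on the starting block.
The possibility of combining her approach with tools for random matrices, so as to bypass low-rank approximation, is raised in \cite[\S6]{CHLZ}, and the present paper carries it out.
The matrix $\vec{G}\vec{G}_\tp^\dagger$ and the computation \eqref{eqn:moment} are as in Halko, Martinsson, and Tropp \cite[\S\S9--10]{HMT}.
Cutting the spectrum slightly above $\lambda_{r+1}$ and exploiting Chebyshev growth beyond the cut is familiar from gap-independent analyses such as that of Musco and Musco \cite{MM}.

What we add is the pairing of $f(\lambda)$ with $f(c\lambda)$ for $c=L^{1/n}$.
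Without the dilation, the same cancellation leaves a prefactor of order $L$.
That amounts to a delay of order $\sqrt{\kappa_{r+1}(\mu)}\log L$ iterations, too long for Theorem~\ref{thm:main}.
With the dilation, $L$ costs only $\frac12\log L$ iterations.

For small blocks, viewing a Krylov matrix as a large starting block follows Meyer, Musco, and Musco \cite{MMM}.
Chen, Epperly, Meyer, Musco, and Rao \cite{CEMMR}, building on the Vandermonde and net arguments of Peng and Vempala \cite{PV}, bound the least singular value of a \emph{square} random block Krylov matrix.
Kressner and Shao \cite{KS} obtain the sharp dependence on the gaps, with a prefactor exponential in $r$.
Lemma~\ref{thm:krylov} is an easier statement than these, since doubling the number of columns lets the standard split into compressible and incompressible vectors \cite{LPRT,RV} apply directly.

\section{Outlook}

The convergence of augmented block-CG can be explained by scalar polynomial approximation alone.
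Our argument says nothing about finite precision arithmetic, and it does not address the bounds in \cite{CHLZ} on Nystr\"om preconditioners themselves.
A natural next question is whether a similar cancellation gives direct bounds for general matrix functions, for which random augmentation has been studied experimentally in \cite{KORR}.

\appendix

\section{Omitted proof}
\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{thm:krylov}]
We use throughout that $N\geq\max\{8,r,m\}$, and that $\PP[|\gamma|\leq a]\leq a$ for a standard normal $\gamma$.
Let $\mathcal{E}$ be the event that $\|\Om\|_\F\leq N$ and every row of $\Om_\tp$ has norm at least $1/N$.
It fails with probability at most $d\ell/N^2+r/N\leq\delta/2$.
On $\mathcal{E}$ we have $\|\vec{G}\|\leq\sqrt{m}\,N\leq N^2$.

For a unit vector $\vec{v}\in\R^r$, let $\vec{M}_{\vec{v}}:=[\vec{v}~\A_\tp\vec{v}~\cdots~\A_\tp^{m-1}\vec{v}]$ and $S(\vec{v}):=\{i:|v_i|>N^{-6}\}$.
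If $h$ is a polynomial of degree less than $m$ with coefficient vector $\vec{a}$, then
\[
\vec{M}_{\vec{v}}\vec{a}=h(\A_\tp)\vec{v},\qquad
\|\vec{G}_\tp^\T\vec{v}\|=\|\Om_\tp^\T\vec{M}_{\vec{v}}\|_\F.
\]
For $S\subseteq\{1,\ldots,r\}$ with $|S|\leq m$ and $i\in S$, consider the Lagrange polynomial
\[
h_{S,i}(\lambda):=\prod_{j\in S\setminus\{i\}}\frac{\lambda-\lambda_j}{\lambda_i-\lambda_j}.
\]
The absolute values of its coefficients sum to at most $(2/\Delta)^{m-1}\leq N$.
In particular, $|h_{S,i}|\leq N$ on $[0,1]$.

\emph{Vectors with $|S(\vec{v})|<m$.}
Choose $i$ with $|v_i|\geq r^{-1/2}\geq1/N$, and let $h:=h_{S(\vec{v}),i}$.
Then $h(\A_\tp)\vec{v}=v_i\vec{e}_i+\vec{w}$, where $\vec{w}$ is supported outside $S(\vec{v})$ and $\|\vec{w}\|\leq\sqrt{r}\,N\cdot N^{-6}\leq N^{-4}$.
So, on $\mathcal{E}$,
\[
N\|\vec{G}_\tp^\T\vec{v}\|\geq\|\Om_\tp^\T h(\A_\tp)\vec{v}\|\geq N^{-2}-N^{-3}\geq N^{-3},
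\]
which is more than we need.

\emph{Vectors with $|S(\vec{v})|\geq m$.}
Fix such a $\vec{v}$ and a subset $S\subseteq S(\vec{v})$ of size $m$.
Any $h$ of degree less than $m$, with coefficient vector $\vec{a}$, equals $\sum_{i\in S}h(\lambda_i)h_{S,i}$, and $|h(\lambda_i)|\leq N^6\|\vec{M}_{\vec{v}}\vec{a}\|$ for $i\in S$.
Hence $\|\vec{a}\|\leq N^8\|\vec{M}_{\vec{v}}\vec{a}\|$.
Thus $\vec{M}_{\vec{v}}$ has rank $m$, and if the columns of $\vec{Q}$ form an orthonormal basis of its range, then
$\|\vec{G}_\tp^\T\vec{v}\|\geq N^{-8}\|\Om_\tp^\T\vec{Q}\|_\F$.
The matrix $\Om_\tp^\T\vec{Q}$ is Gaussian with $\ell m\geq2r$ entries, so
\[
\PP\bigl[\|\vec{G}_\tp^\T\vec{v}\|\leq2N^{-21}\bigr]\leq(2N^{-13})^{2r}.
\]
Take a maximal $N^{-23}$-separated subset of the unit vectors with $|S(\vec{v})|\geq m$.
By comparing volumes, it has at most $(3N^{23})^r$ points.
Except with probability $(12N^{-3})^r\leq1/N\leq\delta/2$, all of these points satisfy $\|\vec{G}_\tp^\T\vec{v}\|>2N^{-21}$.
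If $\mathcal{E}$ also holds, then every unit vector with $|S(\vec{v})|\geq m$ satisfies
\[
\|\vec{G}_\tp^\T\vec{v}\|\geq2N^{-21}-N^2\cdot N^{-23}=N^{-21}.
\]
The two failure probabilities sum to at most $\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CEMMR}
T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao,
\emph{Does block size matter in randomized block Krylov low-rank approximation?},
arXiv:2508.06486, 2025.

\bibitem{CHLZ}
T.~Chen, C.~Huber, E.~Lin, and H.~Zaid,
\emph{Preconditioning without a preconditioner using randomized block Krylov subspace methods},
Electron. Trans. Numer. Anal., 65 (2026), pp.~63--92; arXiv:2501.18717.

\bibitem{FTU}
Z.~Frangella, J.~A. Tropp, and M.~Udell,
\emph{Randomized Nystr\"om preconditioning},
SIAM J. Matrix Anal. Appl., 44 (2023), pp.~718--752.

\bibitem{Greenbaum}
A.~Greenbaum,
\emph{Iterative Methods for Solving Linear Systems},
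SIAM, Philadelphia, 1997.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp,
\emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions},
SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{KORR}
J.~Kane, L.~Onisk, L.~Reichel, and G.~Rodriguez,
\emph{Approximating matrix functions by block Krylov methods with randomized vectors},
arXiv:2608.13714, 2026.

\bibitem{KS}
D.~Kressner and N.~Shao,
\emph{Sharp bounds for cluster robustness of randomized small-block Lanczos methods},
arXiv:2612.20030, 2026.

\bibitem{LPRT}
A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann,
\emph{Smallest singular value of random matrices and geometry of random polytopes},
Adv. Math., 195 (2005), pp.~491--523.

\bibitem{MMM}
R.~A. Meyer, C.~Musco, and C.~Musco,
\emph{On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation},
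in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

\bibitem{MM}
C.~Musco and C.~Musco,
\emph{Randomized block Krylov methods for stronger and faster approximate singular value decomposition},
in Advances in Neural Information Processing Systems 28, 2015.

\bibitem{OLeary}
D.~P. O'Leary,
\emph{The block conjugate gradient algorithm and related methods},
Linear Algebra Appl., 29 (1980), pp.~293--322.

\bibitem{PV}
R.~Peng and S.~Vempala,
\emph{Solving sparse linear systems faster than matrix multiplication},
in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021.

\bibitem{RV}
M.~Rudelson and R.~Vershynin,
\emph{Smallest singular value of a random rectangular matrix},
Comm. Pure Appl. Math., 62 (2009), pp.~1707--1739.

\bibitem{Saad}
Y.~Saad,
\emph{On the rates of convergence of the Lanczos and the block-Lanczos methods},
SIAM J. Numer. Anal., 17 (1980), pp.~687--706.

\bibitem{TW}
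J.~A. Tropp and R.~J. Webber,
\emph{Randomized algorithms for low-rank matrix approximation: design, analysis, and applications},
arXiv:2306.12418, 2023.

\end{thebibliography}

\end{document}
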